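# Best case running time $2^{(1-\varepsilon)n}$ of branch-and-bound on random knapsack problems for any prescribed semidefinite relaxations of subexponential size

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

Jarre (2018) showed that branch-and-bound remains exponential on Chvátal's knapsack problems when the basic semidefinite relaxation of max-cut supplies the bounds. Here, arbitrary semidefinite relaxations of size at most $2^{\gamma n}$ are admitted, where $n$ is the number of items and $\gamma=\gamma(\varepsilon,C)>0$ is small. At each node the algorithm may choose from a catalogue of $2^{Cn}$ such relaxations that is fixed before the weights are drawn. For Chvátal's random instances it is shown that, with probability tending to one, every run that branches on single variables has at least $2^{(1-\varepsilon)n}$ leaves. If the catalogue may depend on the $b\le(1-\varepsilon)n$ leading binary digits of every weight, the lower bound is $2^{(1-\varepsilon)n-b}$, and a suitable catalogue attains $n^42^{n-b}$.

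**Key words:** Semidefinite relaxation, extended formulation, branch-and-bound, random knapsack problem.

## 1 Introduction

Chvátal [2] proved that almost all knapsack problems with large random weights defeat branch-and-bound with dominance and linear bounds. Jarre [7] extended this to the semidefinite relaxation of Goemans and Williamson [3], and pointed out that his analysis does not cover stronger relaxations. This paper treats all semidefinite relaxations up to a small exponential size, provided that they come from a catalogue prescribed in advance. For the random instances and branching on single variables, the search then stays close to complete enumeration. The exponent of the best case tree size is also determined, up to $\varepsilon n$, when the catalogue may use the leading digits of the weights.

Further lower bounds for knapsack algorithms are due to Jukna and Schnitger [8], who allow memoization and construct special instances, and to Tural [15], who treats linear bounds for almost all subset sum problems. Grigoriev [5] proved a linear degree bound for sums of squares when all weights are equal. Lower bounds for all semidefinite formulations of a problem go back to Lee, Raghavendra and Steurer [13]. They were recently raised to $2^{\Omega(n/\log^2n)}$ for constraint satisfaction by Kothari and Lin [10], and to $2^{\Omega(n)}$ by Pelleriti and Pokutta [14], whose examples include explicit knapsack polytopes. These three papers concern structured instances and one relaxation without branching. For Chvátal's instances the gap to be certified is exponentially small relative to the weights, and the nodes are chosen with knowledge of the instance. The proof below addresses these two points and does not use the cited bounds.

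## 2 The results by Chvátal and Jarre

The problem under consideration is

$$\min\ a^Tx\ \mid\ a^Tx\ge\beta,\ x\in\{0,1\}^n,\qquad \beta:=\Big\lfloor\tfrac12\sum_i a_i\Big\rfloor, \tag{1}$$

where the $a_i$ are independent and uniform on $\{1,\dots,M\}$ with $M:=\lfloor10^{n/2}\rfloor$. Write $g(x):=a^Tx-\beta$ and $z_i:=2x_i-1$. Then $2g=a^Tz+\delta$ with a constant $\delta\in\{0,1\}$.

### 2.1 A branch-and-bound framework for (1)

A subproblem is a face $F\subseteq\{0,1\}^n$, obtained by fixing some variables. Objective and constraint of (1) coincide, so dominance takes a simple form: $F'$ *dominates* $F$ if every variable fixed in $F'$ is also fixed in $F$, and the variables fixed to one have the same total weight in both.

**Algorithm 1**

1. Set $\mathcal O:=\{\{0,1\}^n\}$ and $\omega_{best}:=\infty$.
2. Select $F\in\mathcal O$ and compute a lower bound $\omega(F)$ for (1) on $F$.
3. Optionally, lower $\omega_{best}$ to the value of a feasible solution found by any means. If $F$ is a single feasible point, take its value into account.
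4. If $\lceil\omega(F)\rceil\ge\omega_{best}$, or if another member of $\mathcal O$ dominates $F$, remove $F$ and call it a *leaf*. Otherwise replace $F$ with the two faces obtained by fixing a free variable.
5. If $\mathcal O\neq\emptyset$, go to Step 2.

All choices may depend on $a$ in any way. The leaves of a run partition $\{0,1\}^n$.

### 2.2 Exponential running time

Two members of $\mathcal O$ fix some variable to opposite values. Hence dominance never occurs if all subset sums are distinct [2]. Suppose in addition that no subset sum equals $\beta$ and that any $0.9n$ items have weight at least $\beta$. These conditions hold with high probability. Under them, Jarre [7] shows that the basic semidefinite relaxation, like the linear one, gives the bound $\beta$ whenever at most $n/10$ variables are fixed. This yields $2^{n/10}$ leaves. (The figure $2^{n/2}$ stated in [7] counts all index sets of size $n/10$, which one tree need not contain.)

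## 3 Including general semidefinite programs

### 3.1 The relaxations and the result

Let $P_k$ be the space of polynomials of degree at most $k$ on $\{0,1\}^n$. A *relaxation of size* $r$ is an arbitrary map $B$ from $\{0,1\}^n$ to the symmetric $r\times r$ matrices. It is *valid* for $F$ if $B(x)\succeq0$ for all feasible $x\in F$. Let $d\le n$ be the largest integer with $\dim P_d\le r$. Call a linear functional $L$ on the functions on $F$ *admissible* if

$$L(1)=1,\qquad L(B)\succeq0,\qquad L(gq)\ge0\ \text{ for all }q\in P_d\text{ that are nonnegative on }F .$$

Here $L$ acts on $B$ entrywise. The bound for Step 2 is

$$\omega(F):=\beta+\sqrt{\max\{0,\ \inf L(g^2)\}}, \tag{2}$$

with the infimum taken over all admissible $L$. If $B$ is valid, evaluation at a feasible point is admissible, so (2) is a lower bound.

For $B=\binom1x\binom1x^T$, (2) is at least as strong as the bound in [7]. If $B$ contains this block, then $L(g)\le\sqrt{L(g^2)}$, so bounds based on the linear objective are covered as well. Valid inequalities are added as diagonal entries of $B$. Level $k$ of Lasserre's hierarchy [11], with its localizing constraints, is covered when $\dim P_{2k}\le r$. Finally, take any semidefinite extended formulation whose projection contains $(x,xx^T)$ for all $x\in F$. It is covered by letting $B(x)$ be a preimage of $(x,xx^T)$.

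The dependence of $B$ on $a$ must be limited, since the single inequality $g^2\ge(\mathrm{OPT}-\beta)^2$ closes the root. For an integer $b\ge0$ set

$$H:=M/2^b,\qquad \bar a_i:=\lfloor(a_i-1)/H\rfloor\in\{0,\dots,2^b-1\}.$$

The vector $\bar a$ records the $b$ leading binary digits of the numbers $(a_i-1)/M$. A *catalogue* assigns a set of relaxations to each value of $\bar a$. In Step 2 the algorithm may use any relaxation in this set that is valid for $F$, chosen with full knowledge of $a$. For $b=0$ the set does not depend on the instance.

**Theorem 3.1** *Fix $0<\varepsilon<1$ and $C\ge1$, put $\gamma:=10^{-8}\varepsilon^2/C$, and let $0\le b\le(1-\varepsilon)n$.*

*a) Let a catalogue assign to each $\bar a$ at most $2^{Cn}$ relaxations of size $r\le2^{\gamma n}$. With probability $1-o(1)$, every run of Algorithm 1 on (1) with the bounds (2) has at least $2^{(1-\varepsilon)n-b}$ leaves.*

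*b) There is a catalogue with two relaxations of size $n+2$ for each $\bar a$ such that, with probability $1-o(1)$, some run has at most $n^42^{n-b}$ leaves.*

*The terms $o(1)$ depend only on $n$, $\varepsilon$ and $C$.*

### 3.2 Reduction to a statement on certificates

Throughout, $n$ is large in terms of $\varepsilon$ and $C$. Define the constants

$$C':=C+5,\qquad T:=\lceil100(C'+3)/\varepsilon\rceil,\qquad K:=100T$$

and the quantities

$$\rho:=1/\lfloor2^{\varepsilon n/(50T)}\rfloor,\qquad \zeta:=\rho^T,\qquad w:=\rho^{1/2},\qquad N:=\rho^{-1/100}.$$

Since $T\le901C/\varepsilon$, they satisfy

$$2^{-\varepsilon n}\le\zeta^{50}=O(2^{-\varepsilon n}),\qquad \zeta^{T/2}=O(2^{-(C'+3)n}),\qquad N\ge2^{20\gamma n}. \tag{3}$$

In particular $N$ exceeds every fixed power of $n$. A space of functions is *small* if its dimension is at most $N^{1/3}$. For spaces $U,V$ let $UV$ be the span of all products. Put $\|f\|_X:=\max_X|f|$, with value $0$ if $X=\emptyset$.

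A *certificate* for an affine function $\ell$ on $X\subseteq\{0,1\}^n$ over $(U,W)$ is an identity

$$1+\sum_if_i^2=\ell\,p\quad\text{on }X,\qquad f_i\in U,\ p\in W .$$

Its *norm* is $\|p\|_X$. The main step is that a set with a certificate contains few near-solutions of $\ell=0$.

**Proposition 3.2** *Let $X\subseteq\{0,1\}^n$, let $h$ be affine, and let $U,W$ be small spaces of functions on $X$. Let $y_1,\dots,y_n\in[0,1)$ be independent, each falling into any given interval of length $\zeta^3$ with probability at most $2\zeta^3$. Then the following holds with probability at least $1-2^{-C'n}$. If $\ell:=h+y^Tx$ has a certificate on $X$ over $(U,W)$ of norm at most $2^{C'n}$, then*

$$|\{x\in X:|\ell(x)|\le\zeta^3\}|\le\zeta^4|X|+\zeta^{-46}.$$

The proof occupies Sections 3.3 and 3.4. To apply the proposition, put

$$y_i:=\frac{a_i-1}H-\bar a_i,\qquad Y:=\{x:0\le g(x)\le\zeta^3H\},\qquad S:=\{x:|\bar a^Tz|\le2n\}.$$

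Note that $H\ge1.5^n$, so $\zeta^3H$ is exponentially large. Moreover,

$$\frac{2g}H-\bar a^Tz=\sum_i\Big(y_i+\frac1H\Big)z_i+\frac\delta H, \tag{4}$$

and the coefficients on the right are nonnegative with sum at most $n+1$. Hence $Y\subseteq S$.

The next lemma collects properties of the instance. Item ii) is a second moment estimate of the kind used in [1, 9].

**Lemma 3.3** *Let $b\le(1-\varepsilon)n$ and $d\le\gamma n$. With probability $1-o(1)$:*

*i) all subset sums are distinct, and $g$ does not take the values $0$ and $1$;*

*ii) $|Y|\ge\zeta^32^{n-b}/n$;*

*iii) $|S|\le n^22^{n-b}$;*

*iv) at most $2^{\varepsilon n/2}$ subsets have weight at most $dM$.*

**Proof.** For nonzero $u\in\{0,\pm1\}^n$, the number $a^Tu$ takes any given value with probability at most $1/M$. So i) fails with probability at most $(3^n+5\cdot2^n)/M$.

Write $a_i=\lceil M\alpha_i\rceil$ with $\alpha_i$ independent and uniform on $(0,1]$. If $x\in S$, then $|\alpha^Tz|\le4n2^{-b}$, which has probability at most $8n2^{-b}$. This gives iii). The expected number of subsets in iv) is at most $\sum_k\binom nkd^k/k!\le e^{2\sqrt{nd}}\le e^{2\sqrt\gamma\,n}$. This gives iv).

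For ii) let $\eta:=\zeta^32^{-b}$, $\operatorname{sinc}u:=(\sin u)/u$ and $\Psi(\theta):=\eta\operatorname{sinc}^2(\eta\theta/2)$. Then $0\le\Psi\le\eta$, $\int\Psi=2\pi$, and

$$\sum_z\max\{0,1-|\alpha^Tz|/\eta\}=\frac{2^n}{\pi}\int_0^\infty\Psi(\theta)\prod_i\cos(\theta\alpha_i)\,d\theta .$$

The integral is split into three ranges.

- On $[0,1]$ the product is positive, and it is at least $1/2$ for $\theta\le n^{-1/2}$. The contribution is $\Omega(\eta/\sqrt n)$.
- On $[1,n]$ one has $E\cos^2(\theta\alpha_i)\le3/4$. The expected absolute contribution is at most $n\eta(3/4)^{n/2}$.
- For $\theta,\theta'\ge n$,
$$E\prod_i\cos(\theta\alpha_i)\cos(\theta'\alpha_i)=2^{-n}\big(\operatorname{sinc}(\theta-\theta')+\operatorname{sinc}(\theta+\theta')\big)^n .$$
The bracket has modulus at most $\min\{1+\frac1{2n},\,2/|\theta-\theta'|\}$, and the $n$-th power of this bound has integral $O(1)$ in $\theta'$. So the contribution of $[n,\infty)$ has second moment $O(\eta2^{-n})=o(\eta^2/n)$.

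Thus, with probability $1-o(1)$, there are $\Omega(\eta2^n/\sqrt n)$ vectors $z$ with $|\alpha^Tz|\le\eta$. At least half of them have $a^Tz\ge0$. These satisfy $0\le g\le(\eta M+n+1)/2\le\zeta^3H$. □

**Proof of Theorem 3.1 a).** Note that $2^d\le r$, so $d\le\gamma n$.

*The spaces.* For a face $F$ and a relaxation $B$ let $X_B:=\{x\in F:B(x)\succeq0\}$. Let $V_0$ be the space of functions on $X_B$ spanned by $P_{d+2}$ and the entries of $B$. Choose a basis $(v_j)$ of $V_0$ with $|v_j|\le1$. Let $U$ be spanned by the entries of $B^{1/2}$ and the functions $\sqrt{1\pm v_j}$, and let $W:=P_{d+1}$. Both spaces have dimension at most $3r^2+2(n+1)^2r$, so they are small by (3).

*The union bound.* Condition on $\bar a$. The $y_i$ are then independent, and each is uniform on a progression with spacing $1/H$ and at least $H-1$ terms. So they satisfy the assumption of Proposition 3.2. Apply the proposition to $X:=X_B\cap S$ and $\ell:=(a^Tx-\beta')/H$, for every face $F$, every $B$ in the catalogue, and every integer $\beta'\in[0,nM]$. Here $\ell-y^Tx$ is determined by $\bar a$ and $\beta'$. There are at most $2^{(C+4)n}$ cases, so the conclusion holds in all of them with probability at least $1-2^{-n}$. Assume this and i)–iv).

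It will be shown that every leaf $F$ of every run satisfies

$$|Y\cap F|\le\zeta^4|S\cap F|+\zeta^{-46}. \tag{5}$$

*First case.* Suppose that some point of $F$ with at most $d$ free variables equal to zero is infeasible. Then the point with all free variables equal to one has $g<dM$. Every feasible point of $F$ arises from it by removing a set of weight less than $dM$. So (5) follows from iv) and (3).

*Second case.* Now all such points are feasible. By i), $F$ was not removed by dominance, and $\mathrm{OPT}\ge\beta+2$. Hence $\omega(F)>\beta+1$ for some valid $B$.

The passage to a certificate is the usual duality between lifts and factorizations [4]. Let $\mathcal K\subseteq V_0$ be the convex cone generated by the functions $\operatorname{trace}(AB)$ with $A\succeq0$, the functions $1\pm v_j$, and the functions $gq$ with $q\in P_d$ nonnegative on $F$. The function $1$ is interior to $\mathcal K$. If $g^2-\frac12\notin\mathcal K$, separation gives a functional $L$ with $L\ge0$ on $\mathcal K$, $L(1)=1$ and $L(g^2)\le\frac12$. Extend $L$ to all functions on $X_B$ and compose it with restriction. The result is admissible, contradicting $\omega(F)>\beta+1$.

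Since $\operatorname{trace}(AB)=\|A^{1/2}B^{1/2}\|_{\rm Frob}^2$, it follows that $g^2-\frac12=\sigma+gq$ on $X_B$. Here $\sigma$ is a sum of squares from $U$, and $q\in P_d$ is nonnegative on $F$. Thus

$$1+2\sigma=\frac gH\,p,\qquad p:=2H(g-q)\in W .$$

At feasible points of $F$ this identity gives $0\le q\le g\le nM$. Expand $q$ on $F$ in monomials of the free variables $1-x_i$. By Möbius inversion, a coefficient of degree $k\le d$ has modulus at most $2^knM$. So $\|q\|_F\le3^nnM$ and $\|p\|_F\le4n\,30^n\le2^{C'n}$. Since $Y\cap F\subseteq X_B\cap S$, Proposition 3.2 with $\beta'=\beta$ gives (5).

*Counting.* Sum (5) over the leaves. By ii), iii) and (3), their number is at least

$$\zeta^{46}\big(\zeta^3/n-\zeta^4n^2\big)2^{n-b}\ \ge\ \zeta^{50}2^{n-b}\ \ge\ 2^{(1-\varepsilon)n-b}.\qquad\square$$

**Proof of Theorem 3.1 b).** The two relaxations consist of the block $\binom1x\binom1x^T$ and one further diagonal entry. This entry is $0$ in the first and $(\bar a^Tz)^2-4n^2$ in the second. The second is valid when $F\cap S=\emptyset$; it is a local form of a gap inequality [12].

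Supply an optimal solution in Step 3. By ii), $\omega_{best}\le\beta+H$. Branch until each face is a single point or misses $S$. This gives at most $n|S|+1\le n^42^{n-b}$ faces, by iii). Single points are removed in Step 4.

On a face that misses $S$, use the second relaxation and let $L$ be admissible. Then $\|f\|_L:=\sqrt{L(f^2)}$ is a seminorm on affine functions, with $\|z_i\|_L=\|1\|_L=1$ and $\|\bar a^Tz\|_L\ge2n$. By (4), $\|2g/H\|_L\ge n-1\ge2$. So $\omega(F)\ge\beta+H$, and the face is removed. □

### 3.3 Reducing the norm of a certificate

Averaging over the level sets of a random linear function gives functionals that depend almost polynomially on the level. They will be used to make the squares in a certificate much smaller near $\ell=0$. Using polynomial moments at a level that is not attained goes back to [5]. Replacing arbitrary semidefinite factors with objects of low degree is the strategy of [13]; here the degree refers to the level rather than to $x$.

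In this subsection $Z\subseteq\{0,1\}^n$, and $\nu$ is a measure on $Z$ of total mass at most one with $0<\nu(x)\le\zeta^{50}$. The function $h$ is affine, and $V$ is a space of functions of dimension at most $N$, defined on $Z$ or on a larger set. Two standard facts come first; item i) is Auerbach's lemma.

**Lemma 3.4** *i) There are $k\le N$, points $x^1,\dots,x^k\in Z$ and functions $v_1,\dots,v_k\in V$ with $\|v_j\|_Z\le1$, such that $\phi=\sum_j\phi(x^j)v_j$ on $Z$ for all $\phi\in V$.*

*ii) There is $Z'\subseteq Z$ with $\nu(Z\setminus Z')\le\zeta^5$ and $\|\phi\|_{Z'}^2\le N\zeta^{-5}\int_Z\phi^2d\nu$ for all $\phi\in V$.*

**Proof.** For i), take a basis of $V|_Z$, choose points that maximize the modulus of its evaluation determinant, and use Cramer's rule. For ii), take an orthonormal basis $(\phi_j)$ of $V|_Z$ in $L^2(\nu)$ and delete the points with $\sum_j\phi_j^2>N\zeta^{-5}$. □

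A *test function* is a $C^\infty$ function $\chi$ supported in $[-1,1]$. Put $\chi_t(s):=w^{-1}\chi((s-t)/w)$. Only finitely many test functions will occur, and they depend only on $K$. Implied constants may depend on them.

**Lemma 3.5** *Divide $[0,1)^n$ into cubes of side $\rho$. All but a fraction $\zeta$ of these cubes are smooth in the following sense. For every $y$ in the cube there are linear functionals $L_s$ on $V$, polynomial in $s$ of degree at most $n^3$, with $|L_s(\phi)|\le n^3\|\phi\|_Z$ for $s\in[-2,2]$, such that $\lambda:=h+y^Tx$ satisfies*

$$\int_Z\chi_t(\lambda)\,\phi\,d\nu=\int_{\mathbb R}\chi_t(s)L_s(\phi)\,ds+O(\zeta^{20}\|\phi\|_Z) \tag{6}$$

*for all $\phi\in V$, all $t\in[0,1]$ and each test function $\chi$.*

**Proof.** For any function $\phi$ let $\Phi_\phi(y,\theta):=\int_Z\phi\,e^{\mathrm i\theta\lambda}d\nu$. Assume for now that $\|\phi\|_Z\le1$ and $4n^2\le|\theta|\le1/(n\rho)$.

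Let $\tilde y$ have independent coordinates, each the sum of one uniform variable on $[-\frac1{2n},1+\frac1{2n}]$ and $n$ uniform variables on $[-\frac1{2n^2},\frac1{2n^2}]$, all independent. The density of $\tilde y$ is at least $1/e$ on $[0,1]^n$. The characteristic function of a coordinate has modulus at most $(2n^2/|\theta|)^n\le2^{-n}$ at $\theta$. Expanding the square and separating the diagonal terms gives, for uniform $y$,

$$E|\Phi_\phi(y,\theta)|^2\le e\,E|\Phi_\phi(\tilde y,\theta)|^2\le e(\zeta^{50}+2^{-n})\le9\zeta^{50}.$$

If $y,y'$ lie in the same cube, then $e^{\mathrm i\theta(y'-y)^Tx}=\prod_j(1+\xi_jx_j)$ with $|\xi_j|\le1/n$. With $x^J:=\prod_{j\in J}x_j$ this gives

$$|\Phi_\phi(y',\theta)|\le\sum_{J\subseteq\{1,\dots,n\}}n^{-|J|}\,|\Phi_{\phi x^J}(y,\theta)| .$$

So the supremum of $|\Phi_\phi(\cdot,\theta)|$ over a cube is at most $9\zeta^{25}$ on average over the cubes. Sum this over the functions $v_j$ of Lemma 3.4 i) and integrate over $\theta$. The result is at most $18N\zeta^{25}/(n\rho)\le\zeta^{21}$. Hence, in all but a fraction $\zeta$ of the cubes, every $y$ satisfies

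$$\int_{4n^2\le|\theta|\le1/(n\rho)}|\Phi_\phi(y,\theta)|\,d\theta\le\zeta^{20}\|\phi\|_Z\qquad(\phi\in V). \tag{7}$$

For such $y$ define

$$L^0_s(\phi):=\frac1{2\pi}\int_{|\theta|\le4n^2}\Phi_\phi(y,\theta)e^{-\mathrm i\theta s}d\theta .$$

It is real, and its $j$-th derivative in $s$ has modulus at most $(4n^2)^{j+1}\|\phi\|_Z$. Let $L_s$ be its Taylor polynomial of degree $n^3$ at $s=0$. On $[-2,2]$ the error is at most $2^{-n}\|\phi\|_Z$, which also gives the stated bound on $L_s$.

By Fourier inversion, the left side of (6) equals $\frac1{2\pi}\int\hat\chi(w\theta)e^{-\mathrm i\theta t}\Phi_\phi(y,\theta)\,d\theta$. The range $|\theta|\le4n^2$ contributes $\int\chi_t(s)L_s^0(\phi)\,ds$. The next range is controlled by (7). The range $|\theta|>1/(n\rho)$ contributes $O(w^{-1}(nw)^A\|\phi\|_Z)$ for every fixed $A$, because $\hat\chi$ decays faster than any power. Taking $A=50T$ proves (6). □

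**Lemma 3.6** *Let $1\in U$ and $UU\subseteq V$, and let $y$ lie in a smooth cube. There are at most $N^5$ intervals of length $2\rho^{1/5}$ such that the following holds for every $t\in[0,1]$ outside them. If $\ell:=\lambda-t$ satisfies $\|\ell\|_Z\le3n$, and $1+\sum_if_i^2=\ell p$ is a certificate on $Z$ over $(U,V)$, then there are $\psi_i\in UP_{K-1}$ with*

$$\int_{Z\cap\{|\ell|\le w/2\}}\sum_i(f_i+\ell\psi_i)^2\,d\nu\le N^4\zeta^9\|p\|_Z .$$

**Proof.** Assume $Z\ne\emptyset$. Let $v$ be the vector of functions, and $x^j$ the points, that Lemma 3.4 i) gives for $U$. Put $\tau:=\zeta^{18}$, $\mu:=\zeta^9$, and

$$\Gamma(s):=L_s(vv^T),\qquad G_0(s):=\Gamma(s)+\tau I,\qquad G(s):=\Gamma(s)+\mu I .$$

Then $\|\Gamma(s)\|\le n^3N$ on $[-2,2]$.

*Step 1: the intervals.* Consider the determinants, and the entries of the adjugates, of $G$ and of all leading principal blocks of $G_0$. These are at most $N^3$ polynomials of degree at most $n^3N$. Those that do not vanish identically have at most $N^5$ complex zeros in total. Exclude the intervals of radius $\rho^{1/5}$ around the real parts of these zeros.

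Let $t$ lie outside them, and let $D$ be the complex disc $|s-t|\le\rho^{1/4}$. On $D$, each linear factor changes relative to its value at $t$ by at most $\rho^{1/20}=N^{-5}$. So on $D$ the modulus of each polynomial stays within a factor $2$ of its modulus at $t$. On the real diameter of $D$ its sign is constant.

*Step 2: a transfer formula.* Fix a test function $\kappa\ge0$ with $\int\kappa=1$ and $\kappa\ge\frac12$ on $[-\frac12,\frac12]$. Let $c(s)$ be a vector function that is holomorphic near $D$, real for real $s$, and of norm at most $A$ on $D$. Write $c(s)=\sum_kc^{(k)}((s-t)/w)^k$. By Cauchy's estimate, $\|c^{(k)}\|\le A\rho^{k/4}$. Define

$$f_c:=\sum_{k=0}^K(\ell/w)^k\,v^Tc^{(k)} .$$

Expand $f_c^2$ and apply (6) with the test functions $u^{k+k'}\kappa(u)$ and with $\phi=(v^Tc^{(k)})(v^Tc^{(k')})$, for which $\|\phi\|_Z\le NA^2$. For $|s-t|\le w$, truncating the series of $c$ after degree $K$ costs at most $2A\zeta^{25}$. Therefore

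$$\int_Z\kappa_t(\lambda)f_c^2\,d\nu=\int\kappa_t(s)\,c(s)^T\Gamma(s)c(s)\,ds+O(N\zeta^{20}A^2). \tag{8}$$

*Step 3: $G_0(t)$ is positive definite.* Let $\Delta_j$ be the leading principal minors of $G_0$, with $\Delta_0:=1$. Suppose that $j$ is the first index with $\Delta_j(t)\le0$. Let $c(s)$ be the last column of the adjugate of the leading $j\times j$ block, padded with zeros. Its $j$-th entry is $\Delta_{j-1}$, so $A:=2\|c(t)\|>0$.

By Step 1, $A/4\le\|c\|\le A$ on $D$, and $c^TG_0c=\Delta_j\Delta_{j-1}\le0$ on the real diameter. So the right side of (8) is at most $-\tau A^2/16+O(N\zeta^{20}A^2)<0$. The left side is nonnegative, a contradiction.

*Step 4: the certificate is small under $L_t$.* Put $R:=\|p\|_Z$ and $\sigma:=1+\sum_if_i^2$, so that $\|\sigma\|_Z\le3nR$. Choose a test function $\chi$ with $\int\chi=1$ whose moments of orders $1,\dots,K$ vanish. Apply (6) to $\chi$ and $\sigma$, and to $u\chi(u)$ and $p$. Since $\sigma=(\lambda-t)p$ on $Z$,

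$$\int\chi_t(s)\pi(s)\,ds=O(n\zeta^{20}R),\qquad\text{where }\ \pi(s):=L_s(\sigma)-(s-t)L_s(p).$$

The polynomial $\pi$ has degree at most $n^3+1$ and is $O(n^4R)$ on $[-2,2]$. By Markov's inequality for derivatives of polynomials, its $K$-th derivative is at most $n^{O(1)}R$ there. So the integral equals $\pi(t)+O(w^Kn^{O(1)}R)$. As $w^K=\zeta^{50}$, it follows that $L_t(\sigma)=\pi(t)=O(n\zeta^{20}R)$.

*Step 5: the correction.* Put $f_0:=1$ and write $f_i=v^Tc_i$ on $Z$ for $i\ge0$. Then $\sum_i\|c_i\|^2=\sum_j\sigma(x^j)\le3nNR$. By Step 4,

$$\sum_ic_i^TG_0(t)c_i=L_t(\sigma)+\tau\sum_i\|c_i\|^2=O(nN\tau R).$$

Step 3 gives $\|G_0(t)c_i\|^2\le\|G_0(t)\|\,c_i^TG_0(t)c_i$. Since $\tau=\mu^2$, the vectors $u_i:=G(t)c_i=G_0(t)c_i+(\mu-\tau)c_i$ satisfy

$$\sum_i\|u_i\|^2=O(n^4N^2\mu^2R).$$

Also $G(t)\succeq\frac\mu2I$. By Step 1, $G$ is invertible on $D$, and the entries of $G^{-1}$ have modulus at most $8/\mu$ there. So $c_i(s):=G(s)^{-1}u_i$ has norm at most $A_i:=8N\|u_i\|/\mu$ on $D$, and $c_i(t)=c_i$. For real $s\in D$,

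$$c_i(s)^T\Gamma(s)c_i(s)\le c_i(s)^TG(s)c_i(s)=c_i(s)^Tu_i\le A_i\|u_i\| .$$

The function that Step 2 associates with $c_i(s)$ has the form $f_i+\ell\psi_i$ on $Z$, with $\psi_i\in UP_{K-1}$. Summing (8) over $i$ gives

$$\int_Z\kappa_t(\lambda)\sum_i(f_i+\ell\psi_i)^2d\nu=O(n^4N^3\mu R)+O(n^4N^5\zeta^{20}R)\le N^4\zeta^9R .$$

Finally, $\kappa_t(\lambda)\ge1$ where $|\ell|\le w/2$. □

### 3.4 Iteration and proof of Proposition 3.2

Lemma 3.6 is now applied on successive scales. Each step uses a fresh block of digits of $y$, and it gains a factor $\zeta^2$ in the norm while the scale shrinks only by $\rho$.

**Lemma 3.7** *Let $X,h,U,W$ be as in Proposition 3.2. Let $\nu$ be a measure on $X$ of mass at most one with $0<\nu(x)\le\zeta^{50}$. There is a union $\mathcal E\subseteq[0,1)^n$ of grid cubes of side $\zeta$, of volume at most $2^{-(C'+2)n}$, with the following property.*

*For each $y\in[0,1)^n\setminus\mathcal E$ there is a union $\mathcal T_y$ of intervals of length at least $\zeta^2$, whose lengths sum to at most $\rho^{1/10}$. If $t\in[0,1)\setminus\mathcal T_y$ and $\ell:=h+y^Tx-t$ has a certificate on $X$ over $(U,W)$ of norm at most $2^{C'n}$, then $\nu\{|\ell|\le\zeta^3\}\le T\zeta^5$.*

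**Proof.** Put $U_k:=(U+P_0)P_{kK}$ and $V:=W+U_TU_T$. Then $\dim V\le N^{2/3}n^{O(1)}\le N$.

*The sets $Z_k$.* For $0\le k\le T$, divide $[0,1)^{n+1}$ into cells of side $\rho^k$, the cells of level $k$. Let $(y^k,t^k)$ be the lower corner of the cell containing $(y,t)$, and put

$$\ell_k:=h+(y^k)^Tx-t^k,\qquad S_k:=\{x\in X:|\ell_k(x)|\le2n\rho^k\}.$$

Since $|\ell-\ell_k|\le n\rho^k$, the set $S_k$ contains $\{|\ell|\le\zeta^3\}$, and $|\ell|\le3n\rho^k$ on $S_k$. Let $Z_0:=S_0$, and let $Z_{k+1}$ be the subset that Lemma 3.4 ii) selects from $Z_k\cap S_{k+1}$. Then $Z_k$ depends only on the cell of level $k$, and

$$\nu\big(\{|\ell|\le\zeta^3\}\setminus Z_T\big)\le T\zeta^5. \tag{9}$$

*The exceptional set.* Within a cell of level $k<T$, use the coordinates $y':=(y-y^k)/\rho^k$ and $t':=(t-t^k)/\rho^k$. Then $\ell/\rho^k=\ell_k/\rho^k+y'^Tx-t'$. Call step $k$ *smooth* if $y'$ lies in a smooth cube of Lemma 3.5, applied to $Z_k$, $\ell_k/\rho^k$ and $V$.

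This event is determined by the cell of level $k+1$. For uniform $(y,t)$, it fails with conditional probability at most $\zeta$, given the cell of level $k$. Hence the cells of level $T$ with at least $T/2$ steps that are not smooth have total volume at most $2^T\zeta^{T/2}$. Call these cells *rough*. Let $\mathcal E$ consist of those $y$ for which $\{t:(y,t)\text{ lies in a rough cell}\}$ has length greater than $\rho$. Its volume is at most $2^T\zeta^{T/2}/\rho\le2^{-(C'+2)n}$, by (3).

For $y\notin\mathcal E$ let $\mathcal T_y$ consist of the following intervals.

- The $t$-intervals of level $T$ that belong to rough cells.
- For each $k<T$ and each $t$-interval of level $k$ on which step $k$ is smooth, the intervals of Lemma 3.6 for $U_k$, scaled back to the variable $t$.
- For each $1\le k\le T$ and each $t$-interval of level $k$, the intervals $\{t:|\ell(x^j)|\le\rho^kw\}$. Here the $x^j$ are the points of Lemma 3.4 i) for $V$ on $Z_k$.

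All have length at least $\zeta^2$. Their total length is at most $\rho+2TN^5\rho^{1/5}+2TNw\le\rho^{1/10}$.

*The iteration.* Let $t\notin\mathcal T_y$, and suppose that a certificate as in the statement exists. Certificates $1+\sum_if_i^2=\ell p$ on $X$ over $(U_k,V)$ are constructed for $k=0,\dots,T$. Write $R_k:=\|p\|_{Z_k}$ for the $k$-th of them, so that $R_0\le2^{C'n}$.

If step $k$ is not smooth, keep the certificate. Then $R_{k+1}\le R_k$.

If it is smooth, apply Lemma 3.6 on $Z_k$ to $\ell/\rho^k$ and the multiplier $\rho^kp$. After rescaling the $\psi_i$, this gives $\tilde f_i=f_i+\ell\psi_i\in U_{k+1}$ and

$$1+\sum_i\tilde f_i^2=\ell\tilde p\quad\text{on }X,\qquad\tilde p:=p+\sum_i\psi_i(f_i+\tilde f_i)\in V .$$

On $S_{k+1}$ one has $|\ell/\rho^k|\le3n\rho\le w/2$. So Lemmas 3.6 and 3.4 ii) give $\sum_i\tilde f_i^2\le N^5\zeta^4R_k$ on $Z_{k+1}$. The points $x^j$ of level $k+1$ satisfy $|\ell(x^j)|\ge\zeta w$. Therefore

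$$R_{k+1}\le\sum_j|\tilde p(x^j)|\le\frac{N(1+N^5\zeta^4R_k)}{\zeta w}\le\zeta^{-2}+\zeta^2R_k .$$

At least $T/2$ steps are smooth, so $R_T\le\zeta^T2^{C'n}+2\zeta^{-2}\le3\zeta^{-2}$. The last certificate gives $|\ell|R_T\ge1$ on $Z_T$. Hence $|\ell|>\zeta^3$ on $Z_T$, and (9) completes the proof. □

The exceptional set of values $t$ is too large for a union bound over all faces. The last step remedies this by fixing a few more variables in several linearly independent ways.

**Proof of Proposition 3.2.** Put $Q:=|X|+\zeta^{-50}$, let $\nu$ give mass $1/Q$ to each point, and let $Y':=\{x\in X:|\ell(x)|\le\zeta^3\}$. Choose a constant $m$ with $\rho^{m/10}\le2^{-(C'+1)n}$, and put $k:=2^m$. For an index set $J$ with $|J|\le k$ and a pattern $u\in\{0,1\}^J$, let $X_u:=\{x\in X:x_J=u\}$. Call $u$ *heavy* if $\nu(Y'\cap X_u)>T\zeta^5$.

*Heavy patterns are rarely independent.* Fix $J$. Let $\hat y$ arise from $y$ by replacing $y_J$ with an independent copy, so that $\hat y$ is independent of $y_J$. Translate $X_u$, together with the functions on it, so that $x_J=0$. On the translate, for every integer $j$,

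$$\ell=(h_u+j)+\hat y^Tx-t,\qquad t:=j-u^Ty_J ,$$

with a fixed affine function $h_u$. For some $j\in\{0,\dots,k\}$ one has $t\in[0,1)$.

Apply Lemma 3.7 for every $u$ and every such $j$. A grid cube of side $\zeta^3$ has probability at most $2^n$ times its volume. So $\hat y$ avoids all the sets $\mathcal E$, except with probability $O(2^{-(C'+1)n})$. In that case $\hat y$ determines, for each $u$, a union $\mathcal I_u$ of intervals of length at least $\zeta^2$ and total length at most $(k+1)\rho^{1/10}$ with the following property: if $\ell$ has a certificate on $X$ of norm at most $2^{C'n}$ and $u$ is heavy, then $u^Ty_J\in\mathcal I_u$.

Let $u_1,\dots,u_m$ be linearly independent, and condition on $\hat y$. Consider the event that $u_i^Ty_J\in\mathcal I_{u_i}$ for all $i$. On every grid cube of side $\zeta^3$ in $[0,1)^J$ that meets this event, the same relations hold with each interval enlarged to three times its length. The vectors $u_i$ have a nonzero integer $m\times m$ minor, so these cubes have total volume at most $(3(k+1)\rho^{1/10})^m$. The probability of the event is at most $2^k$ times this volume, which is $O(2^{-(C'+1)n})$.

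There are only $n^{O(1)}$ choices of $J$ and $u_1,\dots,u_m$. So the following holds with probability at least $1-2^{-C'n}$: if a certificate of norm at most $2^{C'n}$ exists, then for every $J$ with $|J|\le k$ the heavy patterns span a space of dimension less than $m$. Such a space contains fewer than $2^m=k$ binary vectors.

*Many near-solutions give many heavy patterns.* Every set $A\subseteq\{0,1\}^n$ with $|A|\ge2$ has a coordinate in which both values are taken by at least $|A|/(2n)$ points. Otherwise more than $|A|/2\ge1$ points would equal the coordinatewise majority vector.

Suppose that $|Y'|>\zeta^4Q$. Start with $J=\emptyset$ and the single class $Y'$. Split one class at such a coordinate, add the coordinate to $J$, and keep the larger part of every other class. After $k$ steps there are $k+1$ distinct patterns on $J$, each carried by at least $|Y'|/(2n)^k>T\zeta^5Q$ points of $Y'$. (All classes along the way have at least two points, since $Q\ge\zeta^{-50}$.) These $k+1$ patterns are heavy, a contradiction. Hence $|Y'|\le\zeta^4Q=\zeta^4|X|+\zeta^{-46}$. □

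## 4 Final remark

Theorem 3.1 answers the question about stronger relaxations left open in [7], for the random instances. With $b=0$ it covers the triangle inequalities, Lasserre's hierarchy up to a level linear in $n$, and every other prescribed formulation of size at most $2^{\gamma n}$. It also shows that each leading digit available to the catalogue saves one level of branching, up to $\varepsilon n$ levels in total.

Unlike [7], the theorem does not hold for every instance satisfying the conditions of Section 2.2. No such statement is possible when all relaxations are admitted. Cuts computed from all digits of the weights are covered only if they belong to the catalogue, and branching on general disjunctions is not considered. No attempt was made to optimize $\gamma$. Finally, the bound concerns the method and not the problem, since (1) can be solved in $2^{n/2}n^{O(1)}$ steps by other means [6].
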